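\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof that Memory-Sharing Is Optimal\\ for Libraries with Equally Many Files}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider coded caching with several libraries, where the files within a library have a common size and every user requests one file from each library. Sahraei and Gastpar proved that if all libraries hold the same number of files, it is optimal to serve them separately and to split each cache in proportion to the file sizes. We derive this theorem from one two-sided inequality between error probabilities at finite file sizes. The proof keeps their two coding ideas, but needs no auxiliary network with unequal files, no rescaling and no dummy requests. For arbitrary numbers of files, the same argument shows that any two libraries with equally many files can be merged without changing the memory-rate tradeoff. We also give a three-user example in which the memory-sharing and concatenation bounds differ, contrary to their conjectured equality.
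\end{abstract}

\section{Introduction}

A content delivery network can relieve its busiest hours by filling the caches of its users while traffic is low. Maddah-Ali and Niesen \cite{MN} showed that, with suitably chosen cache contents, one coded broadcast can serve several different requests at once. Their server holds a single collection of equally long files.

Sahraei and Gastpar \cite{SG} let the server hold several collections, called \emph{libraries}, each with its own file size. Every user asks for one file from each of them. The obvious strategy is \emph{memory-sharing}, which reserves a part of every cache for each library and serves the libraries separately. The main result of their paper \cite[Theorem~3]{SG} is that this strategy is optimal when all libraries have the same number of files.

We give a shorter proof of this result. Fix the normalized cache size and rate, and let $p(F_1,\dots,F_L)$ be the least probability of error for $L$ libraries of $N$ files each, with file sizes $F_1,\dots,F_L$. The proof consists of showing that
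\begin{equation}
\frac{p(F_1+\dots+F_L)}{L}\le p(F_1,\dots,F_L)\le\max_{\ell}p(F_\ell).
\label{eq:main}
\end{equation}
Both ends involve the same single-library sequence. Hence, as the files grow, the error vanishes for $L$ libraries exactly when it vanishes for one.

The closest earlier work is the proof in \cite{SG}, which is the only one we know of. Both ideas behind \eqref{eq:main} appear there: memory-sharing, which goes back to \cite{MN}, and concatenation of files. That proof is already elementary, and we simplify its structure without adding a new coding idea. In \cite{SG} the model is first enlarged to allow unequal files inside a library. An auxiliary library of this kind is then built and rescaled, and it is served by issuing dummy requests and discarding the answers. The theorem is obtained by specializing the resulting bound and matching it against a general inner bound. Here these intermediate objects disappear, and a single memory-rate pair is kept fixed throughout. What remains also holds at every finite file size, with integer cache and message lengths.

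Related models include multi-level caching \cite{HKD}, where the guarantees are order-optimal, and two libraries of which one must be kept secret \cite{SW}. Our proof of the main theorem uses no outside result. The separate example at the end of the paper uses a placement of Ma and Tuninetti \cite{MT} and converse bounds from \cite{MN,Tian}.

Section~\ref{sec:example} illustrates the argument and Section~\ref{sec:problem} sets up the model. Section~\ref{sec:bounds} proves the two halves of \eqref{eq:main}. Section~\ref{sec:optimal} deduces the main theorem and then turns to arbitrary numbers of files.

\section{Motivating Example}
\label{sec:example}

As in \cite{SG}, let one library hold files $A,B$ of $2n$ bits and another hold files $C,D$ of $3n$ bits. Write them as the columns of a table:
\[
\begin{array}{|c|c|}\hline A&C\\\hline B&D\\\hline\end{array}
\]
A user asks for one entry of each column. Serving the columns separately amounts to solving the single-library problem at sizes $2n$ and $3n$. On the other hand, a user may ask for a whole row. So any scheme, however it mixes the columns, also solves the single-library problem at size $5n$, with the two rows as files. The memory-rate tradeoff is defined in the limit of long files, where the difference between $2n$, $3n$ and $5n$ is immaterial. Mixing the columns therefore gains nothing.

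\section{Statement of the Problem}
\label{sec:problem}

We use the model and the error criterion of \cite{SG}, and write $[n]=\{1,\dots,n\}$. There are $K$ users and $L$ libraries. Library $\ell$ consists of files $W^{(\ell)}_1,\dots,W^{(\ell)}_{N_\ell}$ of $F_\ell$ bits each. All bits are independent and uniform. Put $F=F_1+\dots+F_L$ and fix $M,R\ge0$.

A \emph{scheme} works in two phases. First, user $k$ stores $\lfloor MF\rfloor$ bits $Z_k$, an arbitrary function of all the files. Then the requests $d=(d_k^{(\ell)})$, with $d_k^{(\ell)}\in[N_\ell]$, are announced. The server broadcasts $\lfloor RF\rfloor$ bits $X_d$, a function of $d$ and the files. From $(d,Z_k,X_d)$, user $k$ computes an estimate $\hat W_{d,k,\ell}$ of her file in each library $\ell$. The probability of error of the scheme is
\[
\max_{d,k,\ell}\ \mathbb P\Big(\hat W_{d,k,\ell}\ne W^{(\ell)}_{d_k^{(\ell)}}\Big).
\]
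Let $p(F_1,\dots,F_L)$ be its minimum over the finitely many schemes. When every $N_\ell$ equals $N$, we write $p(f)$ for the case of one library with $N$ files of $f$ bits and the same $K,M,R$.

Now fix positive weights $\alpha_1,\dots,\alpha_L$ with sum $1$. For every large integer $F$, choose integer sizes $F_\ell=\alpha_\ell F+O(1)$ with sum $F$. The pair $(M,R)$ is \emph{achievable} if $p(F_1,\dots,F_L)\to0$ as $F\to\infty$. The \emph{memory-rate tradeoff} is
\[
R^*(M)=\inf\{R:(M,R)\text{ is achievable}\}.
\]
For a single library of $N$ files we denote it by $R^*_N(M)$. This is $R^*(1,M,1,N)$ in the notation of \cite{SG}.

\begin{remark}
\label{rem:round}
The rounding of $\alpha_\ell F$, left implicit in \cite{SG}, does not affect the tradeoff. If $R>R^*(M)$, the error can be made to vanish along \emph{any} sequence of sizes $\alpha_\ell F+O(1)$. Indeed, take an achievable $(M,R')$ with $R'<R$ and a large constant $b$. Apply the scheme for $F-b$ to prefixes of the files, and broadcast the $O(1)$ remaining requested bits uncoded.
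\end{remark}

\section{General Results: Achievability and Converse Bounds}
\label{sec:bounds}

The following bounds hold for all $K,L,M,R$ and all positive integers $F_1,\dots,F_L$.

\subsection{Achievability}

We first serve the columns of the table one at a time.

\begin{theorem}
\label{thm:ach}
If $N_\ell=N$ for all $\ell$, then
\[
p(F_1,\dots,F_L)\le\max_\ell p(F_\ell).
\]
\end{theorem}
\begin{IEEEproof}
Run a best single-library scheme on each library, and put the caches side by side and the broadcasts side by side. They fit, after padding with zeros, because $\sum_\ell\lfloor xF_\ell\rfloor\le\lfloor xF\rfloor$ for $x=M$ and $x=R$. A file of library $\ell$ is decoded by the $\ell$th scheme alone, so it is wrong with probability at most $p(F_\ell)$.
\end{IEEEproof}

\subsection{Converse}

Next we read the same table by rows.

\begin{theorem}
\label{thm:conv}
If $N_\ell=N$ for all $\ell$, then
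\[
p(F_1+\dots+F_L)\le L\,p(F_1,\dots,F_L).
\]
\end{theorem}
\begin{IEEEproof}
The rows $(W_n^{(1)},\dots,W_n^{(L)})$, $n\in[N]$, form a single library of independent uniform $F$-bit files. Take a best $L$-library scheme and keep only the requests in which every user asks for a row, that is, $d_k^{(1)}=\dots=d_k^{(L)}$ for all $k$. This is a scheme for the library of rows, with caches of $\lfloor MF\rfloor$ bits and broadcasts of $\lfloor RF\rfloor$ bits. A row is decoded wrongly only if one of its $L$ parts is, so the union bound gives the claim.
\end{IEEEproof}

\section{Optimality Results}
\label{sec:optimal}

\subsection{Libraries with Equal Number of Files}

We now obtain \cite[Theorem~3]{SG}, for any number of users and libraries, any weights and any cache size.

\begin{theorem}
\label{thm:main}
Suppose $N_\ell=N$ for all $\ell$. Then $(M,R)$ is achievable for the $L$ libraries if and only if it is achievable for one library of $N$ files. In particular, with $M_\ell=\alpha_\ell M$,
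\begin{equation}
R^*(M)=R^*_N(M)=\sum_{\ell=1}^L\alpha_\ell\,R^*_N\Big(\frac{M_\ell}{\alpha_\ell}\Big).
\label{eq:opt}
\end{equation}
\end{theorem}
\begin{IEEEproof}
If $p(F)\to0$, then $p(F_1,\dots,F_L)\to0$ by Theorem~\ref{thm:ach}, since every $F_\ell\to\infty$. The reverse implication follows from Theorem~\ref{thm:conv}. This gives the first equality in \eqref{eq:opt}, and the second holds because $\sum_\ell\alpha_\ell=1$.
\end{IEEEproof}

Every achievable pair is thus achieved by the scheme of Theorem~\ref{thm:ach}, which never codes across libraries and asymptotically gives library $\ell$ the fraction $\alpha_\ell$ of each cache. The proof of the main theorem is complete.

\subsection{Libraries with Arbitrary Number of Files}

The same reasoning applies in the presence of further libraries with other numbers of files.

\begin{theorem}
\label{thm:merge}
Suppose $N_1=N_2$, with $N_3,\dots,N_L$ arbitrary. Replacing libraries $1$ and $2$ by one library with $N_1$ files and weight $\alpha_1+\alpha_2$ leaves $R^*(M)$ unchanged.
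\end{theorem}
\begin{IEEEproof}
Let $q$ denote the least probability of error in the merged network. Keeping only the requests with $d_k^{(1)}=d_k^{(2)}$ for all $k$ gives, as in Theorem~\ref{thm:conv},
\[
q(F_1+F_2,F_3,\dots,F_L)\le2\,p(F_1,\dots,F_L).
\]
So merging does not increase the tradeoff.

For the other direction, let $\theta=\alpha_1/(\alpha_1+\alpha_2)$. For $\ell\ge3$, cut each file of library $\ell$ into parts of $G_\ell=\lfloor\theta F_\ell\rfloor$ and $H_\ell=F_\ell-G_\ell$ bits. Run one scheme on library $1$ and the first parts, and another on library $2$ and the second parts. The caches and broadcasts fit as in Theorem~\ref{thm:ach}, and the union bound gives
\begin{align*}
p(F_1,\dots,F_L)\le{}&q(F_1,G_3,\dots,G_L)\\
&+q(F_2,H_3,\dots,H_L).
\end{align*}
Up to $O(1)$, the two size vectors on the right are $\theta F$ and $(1-\theta)F$ times the merged weights $(\alpha_1+\alpha_2,\alpha_3,\dots,\alpha_L)$. By Remark~\ref{rem:round}, both terms tend to zero whenever $R$ exceeds the merged tradeoff.
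\end{IEEEproof}

Finally, we examine the auxiliary network that our proof omits. It has one library, whose $n$th file has $F\sum_{\ell:N_\ell\ge n}\alpha_\ell$ bits for $n\le\max_\ell N_\ell$. Let $R_{\rm cat}(M)$ be its tradeoff, with memory and rate still measured in units of $F$ bits.\footnote{In the arXiv version of \cite{SG}, these sizes are multiplied by $c=\max_\ell N_\ell/\sum_\ell\alpha_\ell N_\ell$, while $M$ and $R$ are not rescaled. For equal $N_\ell$ we have $c=1$, so the main theorem there is unaffected. Otherwise $c>1$, and both the general converse and the conjecture fail as printed: for $K=1$ and $M=0$, memory-sharing has rate $1$ while the auxiliary network needs rate $c$. We therefore drop this factor.} The best rate under memory-sharing is
\[
R_{\rm ms}(M)=\inf_{\substack{M_1,\dots,M_L\ge0\\ M_1+\dots+M_L=M}}\ \sum_{\ell=1}^L\alpha_\ell\,R^*_{N_\ell}\Big(\frac{M_\ell}{\alpha_\ell}\Big).
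\]
These are the outer and inner bounds of \cite{SG}, where it is conjectured that they always coincide. They do not.

\begin{theorem}
\label{thm:gap}
For $K=3$, $L=2$, $(N_1,N_2)=(2,9)$ and $\alpha_1=\alpha_2=\frac12$,
\[
R_{\rm cat}(\tfrac12)\le\tfrac74<\tfrac{11}{6}\le R_{\rm ms}(\tfrac12).
\]
\end{theorem}
\begin{IEEEproof}
For three users and $0\le m\le1$, we have $R_2^*(m)\ge\frac53-m$ by \cite[Proposition~4.8]{Tian}, and $R_9^*(m)\ge3-m$ by the cut-set bound \cite[Theorem~2]{MN} with $s=3$. Any split $M_1+M_2=\frac12$ therefore has rate at least
\[
\tfrac12\big(\tfrac53-2M_1\big)+\tfrac12\big(3-2M_2\big)=\tfrac{11}{6}.
\]

The auxiliary library has two long files $(A,U_1)$ and $(B,U_2)$ and seven short files $U_3,\dots,U_9$, where $A$, $B$ and each $U_n$ have $F/2$ bits. As in Remark~\ref{rem:round}, we may assume that $4$ divides $F$. We use the placement of \cite[Section~IV]{MT}. Cut $A$ into halves $A_1,A_2$ and put $A_3=A_1\oplus A_2$, so that any two of these three pieces determine $A$. Do the same for $B$. User $k$ stores $(A_k,B_k)$, which takes $F/2$ bits.

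The server sends each requested $U_n$ once. If all three users want long files, this takes at most $F$ bits, and one further piece for each user takes $3F/4$ bits.

Otherwise some user $h$ wants a short file. The $U_n$ take at most $3F/2$ bits, and $F/4$ more bits suffice. If the other two users $i$ and $j$ need $A$ and $B$ respectively, send $A_j\oplus B_i$. If only $A$ is needed, send $A_h$; if only $B$, send $B_h$; if neither, send nothing more. In every case at most $7F/4$ bits are sent.
\end{IEEEproof}

\section{Conclusion}

For libraries with equally many files, the optimality of memory-sharing follows from inequality \eqref{eq:main}, whose two halves come from reading one table of files by columns and by rows. In a general network, the same argument allows libraries with equally many files to be merged. For different numbers of files, the concatenation bound can lie strictly below the memory-sharing rate, so it cannot prove that strategy optimal in general. We do not settle whether memory-sharing is nevertheless always optimal.

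\end{document}
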